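\documentclass[11pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PD}{P^{\rm DL}}
\newcommand{\PU}{P^{\rm UL}}

\begin{document}
\title{The Optimal SNR Scaling Law for Federated Learning over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much transmit energy does federated learning (FL) need to converge as fast as it would over perfect links? How should that energy be spread over the rounds? We answer both questions, up to constant factors, for smooth and strongly convex losses, stateless clients, and Gaussian noise on both links. The known sufficient condition for the $\mathcal O(1/T)$ rate is a downlink signal-to-noise ratio (SNR) of order $t^2$ in round $t$. We prove that for a model with $d$ parameters, the necessary and sufficient average downlink SNR is $\Theta(\min\{d,\log T\})$, while the average uplink SNR can stay constant. More precisely, the minimax error at average downlink SNR $P\ge1$ is of order $(1+\min\{d,\log T\}/P)/T$, with constants that depend only on the condition number. The converse allows arbitrary coding, adaptive power control and unlimited local computation. The optimal protocol transmits in rare bursts and does not need to know $T$. We also give an uncoded design that uses two gradient evaluations per round and average SNR $\mathcal O(\log^2T)$.
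\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a server trains a model by repeatedly sending it to clients and collecting their updates. Over a wireless network both transmissions are noisy, and suppressing the noise costs energy.

Wei and Shen \cite{wei} analyzed \textsc{FedAvg} with noise in both directions. They showed that the $\mathcal O(1/T)$ rate for strongly convex losses survives if the signal-to-noise ratio (SNR) grows like $t^2$ with the round $t$. On the uplink, sending model differences reduces this requirement to a constant. That remedy is unavailable on the downlink, because a newly selected client holds no earlier model. Their downlink therefore spends energy of order $T^3$ per parameter. The guiding principle, which they call ``flying under the radar'', is to keep the channel noise below the noise of stochastic gradient descent (SGD) in every round.

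This is a sufficient condition for one algorithm. A routine biased-SGD argument lowers $t^2$ to $t$, and it is natural to expect that nothing better is possible, since a client needs SNR $t$ to learn the model to squared error $1/t$. However, most clients do not need to learn the model that well. A few accurate transmissions can correct the bias of many inaccurate ones. We determine how far this idea, or any other, can go. Write
\[
\Lambda(T)=\min\{d,\log_2(2T)\},
\]
where $d$ is the number of parameters. Our contributions are as follows.

\begin{itemize}
\item We construct a protocol with error $\mathcal O(1/t)$ in every round $t$, expected downlink SNR $\mathcal O(\Lambda(t))$, and expected uplink SNR $\mathcal O(1)$. The downlink energy per parameter falls from order $T^3$ to order $T\Lambda(T)$.
\item We prove that no protocol does better by more than a constant factor, even with uplink SNR $2^d$. The two bounds give the tradeoff between error and average downlink SNR at all SNRs above $0$ dB, uniformly in $d$ and $T$.
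\item We give a simple power control policy for uncoded analog transmission with expected downlink SNR $\mathcal O(\log^2(2t))$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, Section~\ref{sec:design} describes the two designs, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendices.

\section{Related Works}\label{sec:related}

\mypara{FL with a noisy downlink.} Besides \cite{wei}, convergence under downlink noise is studied in \cite{amiri} with an error-free uplink, and in \cite{qin} with a distortion that decays over the rounds. Upadhyay and Hashemi \cite{upadhyay} obtain polynomial SNR schedules for non-convex losses, and ask for lower bounds that hold for every algorithm. Differential broadcasts \cite{hu26,zhang} rely on clients that retain earlier models.

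\mypara{Fundamental limits.} Jha, Mayekar and Tyagi \cite{jha} prove converses for optimization over a Gaussian uplink with a noiseless downlink. Salehkaleybar, Sharifnassab and Golestani \cite{saleh} treat the opposite extreme of no downlink, using gradient differences at several resolutions. These are the closest results to ours, and neither involves a downlink energy. The lower bound of \cite{tyurin} charges for downlink time on error-free links. Our converse follows the Fisher information approach of \cite{barnes}.

\mypara{Multiscale methods.} Sampling the terms of a telescoping sum is the multilevel Monte Carlo method \cite{giles,rhee}. It has been applied to biased gradient oracles \cite{hu21} and to uplink compression \cite{zukerman}. We combine it with rejection sampling from shared randomness \cite{harsha}, binning \cite{wz}, random-sign sketches \cite{ccf} and on-off signaling \cite{verdu}. That a Lipschitz map is nearly affine at most locations and scales is Dorronsoro's theorem \cite{dorronsoro}, for which Hyt\"onen and Naor \cite{hn} gave a heat-flow proof. We need an exponential version with dimension-free constants, and prove it in Lemma~\ref{lem:square}.

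\section{System Model}\label{sec:model}

\subsection{FL Problem Formulation}

We identify a client with the loss $f:\R^d\to\R$ that it can evaluate, such as its local or mini-batch loss. A \emph{population} is a distribution $\mathcal P$ over losses. Uniform selection among finitely many clients with non-IID data is a special case. The goal is to find the minimizer $w^*$ of $F=\E_{f\sim\mathcal P}f$. Fix $0<\mu<L$ and let $\kappa=L/\mu$.

\begin{assumption}\label{as}
Every loss is $L$-smooth and $\mu$-strongly convex, and $\|\nabla f(0)\|\le\mu\sqrt d$.
\end{assumption}

The last condition fixes the scale. It gives $\|w^*\|\le\sqrt d$, in line with the unit-power weights of \cite{wei}.

\subsection{Protocols over Noisy Uplink and Downlink Channels}

Each link offers $d$ real channel uses per round, one for each parameter. All parties share a random seed $\omega$, independent of the clients and the noise. Round $t=1,\dots,T$ has four steps.

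\mypara{(1) Downlink communication.} The server sends $x_t\in\R^d$. A client $f_t\sim\mathcal P$, drawn independently of the past, receives $y_t=x_t+e_t$.

\mypara{(2) Local computation.} The client computes $u_t\in\R^d$ from $(t,\omega,y_t,f_t)$. It is \emph{stateless}: it knows nothing about earlier transmissions.

\mypara{(3) Uplink communication.} The server receives $v_t=u_t+n_t$.

\mypara{(4) Global update.} The server computes a model $w_t$ and its next signal from $(\omega,v_1,\dots,v_t)$.

\smallskip
The noises $e_t,n_t$ are independent $\mathcal N(0,I_d)$ vectors, and all maps are arbitrary measurable functions. A protocol has average SNRs $(\PD,\PU)$ if, for every population satisfying Assumption~\ref{as},
\[
\sum_{t=1}^T\E\|x_t\|^2\le dT\PD,\qquad \sum_{t=1}^T\E\|u_t\|^2\le dT\PU .
\]
These are total energy budgets. The minimax error over such protocols is
\[
\mathcal R(T,\PD,\PU)=\inf_{\rm protocols}\ \sup_{\mathcal P}\ \frac1d\,\E\|w_T-w^*\|^2 .
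\]
Below, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{The Optimal SNR Scaling Law}\label{sec:main}

\subsection{Achievability}

\begin{theorem}\label{thm:up}
There is a protocol, not depending on $T$, such that under Assumption~\ref{as}, for all $t\ge1$,
\[
\E\|x_t\|^2\le Cd\,\Lambda(t),\qquad \E\|u_t\|^2\le Cd,\qquad \frac1d\E\|w_t-w^*\|^2\le\frac{C\kappa^2}{t+1}.
\]
\end{theorem}

The protocol is given in Section~\ref{sec:coded} and analyzed in Appendix~\ref{app:up}.

\begin{remark}
The form of $\Lambda$ can be understood as follows. Expand the gradient into corrections at resolutions $2^{-\ell}$, for $\ell\le m\approx\frac12\log_2T$. Suppose that correction $\ell$ has size $\beta_\ell2^{-\ell}$. Querying it costs SNR $4^\ell$, so the best sampling frequencies give average SNR of order $(\sum_\ell\beta_\ell)^2$. Smoothness bounds each $\beta_\ell$, which gives $m^2$. At most points $\sum_\ell\beta_\ell^2$ is also bounded, which gives $m$. The exceptional points are rare, so a client can identify them from a shorter message. Finally, the server conveys information by choosing when to stay silent. This saves a factor $4^{-\ell/d}$ and makes the levels beyond $d$ cheap.
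\end{remark}

\subsection{Converse}

\begin{theorem}\label{thm:low}
There is $c_\kappa>0$, depending only on $\kappa$, such that for all $d,T\ge1$, $\PD\ge1$ and $\PU\le2^d$,
\[
\mathcal R(T,\PD,\PU)\ge\frac{c_\kappa}{T}\Big(1+\frac{\Lambda(T)}{\PD}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. It uses random losses with $\beta_\ell=m^{-1/2}$ at each of $m$ scales.

To match this bound, run the protocol of Theorem~\ref{thm:up} for $\lfloor T\min\{1,\PD/\Lambda(T)\}/C\rfloor$ rounds and then stay silent. If this number is zero, output $0$. This meets both budgets when $\PU\ge1$, and gives our main result.

\begin{corollary}\label{cor}
For all $d,T\ge1$, $\PD\ge1$ and $1\le\PU\le2^d$,
\[
\mathcal R(T,\PD,\PU)=\Theta\Big(\frac1T+\frac{\min\{d,\log_2(2T)\}}{T\,\PD}\Big),
\]
with constants that depend only on $\kappa$.
\end{corollary}

\begin{remark}
For fixed $d$, a constant average SNR preserves the $\mathcal O(1/T)$ rate for all $T$. That constant must be of order $d$ if the error is to stay within a dimension-free factor of the noise-free error. In the usual regime $d\ge\log_2(2T)$, the requirement is $\Theta(\log T)$.
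\end{remark}

\begin{remark}
The factor $\Lambda$ arises only because both links are noisy. With a perfect downlink, ordinary SGD works at constant uplink SNR. With a perfect uplink, a client could encode its whole loss in a real number, and no downlink would be needed.
\end{remark}

\begin{remark}
Corollary~\ref{cor} extends to any fixed number $K$ of clients per round on separate uplinks, with constants that also depend on $K$. Extra clients can be ignored, and conversely one such round can be simulated by $K$ of ours.
\end{remark}

\section{Communication Design Examples}\label{sec:design}

Rescale the losses so that $L=1$. Both designs start at $w_0=0$ and use
\begin{equation}\label{eq:sgd}
w_t=\Pi\Big(w_{t-1}-\frac{2}{\mu(t+1)}\,\hat g_t\Big),
\end{equation}
where $\Pi$ projects onto the ball of radius $\sqrt d$. They differ in the gradient estimate $\hat g_t$.

Fix a round $t$, which uses a fresh part of the seed. Write $w=w_{t-1}$, $g=\nabla f_t$ and $m=\lceil\frac12\log_2(4t)\rceil$. Let $B$ be a standard Brownian motion in $\R^d$, and put
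\[
g_s(y)=\E\,g(y+B(s)),\qquad s_\ell=4^{-\ell}.
\]
Since $g$ is $1$-Lipschitz,
\begin{equation}\label{eq:smooth}
\|g_s(y)-g_{s'}(y)\|\le|\sqrt s-\sqrt{s'}|\sqrt d .
\end{equation}

\subsection{Design Example I: Bursty Power Control for Uncoded Transmission}

The seed selects level $\ell\in\{1,\dots,m\}$ with probability $p_\ell=\frac12\min\{2^{-\ell},m4^{-\ell}\}$, and level $0$ with the remaining probability $p_0\ge\frac12$. The server sends $x=2^\ell w$. The client forms $\tilde w=2^{-\ell}y$, draws $z\sim\mathcal N(0,I_d)$, and replies with
\[
u=g(\tilde w)\ \text{ if }\ell=0,\qquad u=2^\ell\big[g(\tilde w)-g(\tilde w+\sqrt3\,2^{-\ell}z)\big]\ \text{ if }\ell\ge1 .
\]
The server sets $\hat g=2^{-\ell}v/p_\ell$.

Given $w$ and $g$, level $0$ contributes $g_1(w)$ to $\E\hat g$, and level $\ell\ge1$ contributes $g_{s_\ell}(w)-g_{s_{\ell-1}}(w)$. Hence $\E\hat g=g_{s_m}(w)$. At every level $\E\|u\|^2\le Cd$, so $\E\|\hat g\|^2\le Cd\sum_\ell4^{-\ell}/p_\ell\le Cd$. By \eqref{eq:smooth} and Lemma~\ref{lem:sgd}, the error per parameter is $\mathcal O(\kappa^2/t)$. The expected downlink SNR is at most $\sum_\ell p_\ell4^\ell\le1+m^2/2$.

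With probability at least $1/2$, a round runs at no more than $0$ dB, where the channel noise far exceeds the SGD step. Keeping the noise ``under the radar'' is therefore unnecessary.

\subsection{Design Example II: Binned Transmission with Optimal Energy}\label{sec:coded}

Let $\mathbb P_w$ be the law of the \emph{path} $\mathbf Y=(Y_1,\dots,Y_\ell)$, where $Y_j=w+B(s_j)$. Let $\mathbb Q$ be its law when $w$ is replaced by an independent $\mathcal N(0,I_d)$ vector. The ratio $d\mathbb P_w/d\mathbb Q$ depends only on $Y_\ell$. Maximizing it over $Y_\ell$ gives
\[
\frac{d\mathbb P_w}{d\mathbb Q}\le(1+4^\ell)^{d/2}e^{\|w\|^2/2}\le N_\ell:=2^{(\ell+2)d}.
\]
For any path, the client can compute
\begin{equation}\label{eq:Z}
Z_j=2^j(g_{s_j}-g_{7s_j})(Y_j),\qquad S_\ell=\sum_{j=1}^\ell\|Z_j\|^2,\qquad
\chi_{\ell,k}(\mathbf Y)=Z_\ell\,\mathbf 1\Big\{\Big\lfloor\frac{S_\ell}{C_0d}\Big\rfloor=k\Big\}.
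\end{equation}
Here $C_0\ge6$ is the absolute constant of Lemma~\ref{lem:path}. By \eqref{eq:smooth}, $\|Z_j\|^2\le3d$, so only $k\le\ell/2$ can occur.

The seed selects mode $(\ell,k)$ with probability $p_{\ell,k}=2^{k-\ell}/10$, for $1\le\ell\le m$ and $0\le k\le\ell/2$. It selects mode $0$ with the remaining probability $p_0\ge\frac12$. In mode $0$ we use $x=w$, $u=g_1(y)$ and $\hat g=v/p_0$. Mode $(\ell,k)$ works as follows.

\mypara{Codebook.} The seed provides $n=2^{-\ell}N_\ell$ independent paths $\mathbf Y^i\sim\mathbb Q$ and independent uniform signs $\epsilon_i$. Split the indices into $M=\lceil n2^{-kd}\rceil$ fixed bins of size at most $2^{kd}$. Assign to the bins signal points at mutual distance at least $8\sqrt d$ in the ball of radius $8\sqrt d\,M^{1/d}$. Such points exist by the volume bound for a maximal packing. If $M=1$, use the origin.

\mypara{Downlink.} The server marks each $i$ independently with probability $N_\ell^{-1}\frac{d\mathbb P_w}{d\mathbb Q}(\mathbf Y^i)$. Some index is marked with probability
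\[
\pi_\ell=1-(1-1/N_\ell)^n\in[2^{-\ell-1},2^{-\ell}].
\]
In that case the server takes the first marked index $I$ and sends the point of its bin. Otherwise it sends $0$. The client decodes the nearest signal point and obtains a bin $\mathcal B$. Let $q_i$ be the probability of correct decoding when the bin of $i$ is sent. Markov's inequality gives $q_i\ge15/16$.

\mypara{Uplink and estimate.} The client sends $u=\ell\sum_{i\in\mathcal B}\epsilon_i\chi_{\ell,k}(\mathbf Y^i)$. The server sets
\[
\hat g=\frac{2^{-\ell}\epsilon_I\,v}{\ell\,p_{\ell,k}\,\pi_\ell\,q_I},
\]
or $\hat g=0$ if nothing was marked.

\mypara{Remarks.} Both designs have peak downlink SNR $\mathcal O(t)$ and rely on the budget being an average. Design II uses exact Gaussian integrals and codebooks of size exponential in $d$. Its role is to establish the limit, while Design I is the one suited to implementation.

\section{Conclusion}\label{sec:conc}

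For strongly convex FL with stateless clients and one channel use per parameter, the noise-free convergence rate costs an average downlink SNR of $\Theta(\min\{d,\log T\})$. Rare bursts of power attain this limit, and no code improves on it. It remains open to attain it in polynomial time, and to find the sharp dependence on the condition number and on the number of clients per round.

\appendices

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\subsection{Preliminaries}

We keep the notation of Section~\ref{sec:design}. Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $\rho$ be a probability density with $\rho/\gamma$ bounded. For $w\sim\rho$, let $\rho_s$ be the density of $Y(s)=w+B(s)$. Define
\[
J(s)=\int\|\nabla\ln\rho_s\|^2\rho_s,\qquad K(s)=\int\|\nabla^2\ln\rho_s\|_F^2\,\rho_s .
\]
The differential entropy $\mathsf h$ satisfies the classical identities $\frac{d}{ds}\mathsf h(\rho_s)=J/2$ and $J'=-K$ \cite{villani}. Also $\mathsf h(\rho_2)\le-\int\rho_2\ln\gamma=\mathsf h(\rho)+{\rm KL}(\rho\|\gamma)+d$. Therefore
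\begin{equation}\label{eq:I}
\int_0^2sK(s)\,ds\le\int_0^2J(s)\,ds\le\mathcal I:=2\big(d+{\rm KL}(\rho\|\gamma)\big).
\end{equation}
We also use that $Y$, run backward in time, is a diffusion with drift $\nabla\ln\rho_s$ and identity diffusion matrix \cite{hp}.

\subsection{Lemmas and proofs}

The first lemma bounds the nonlinearity of $g$, summed over all scales. The Laplacian $\Delta$ acts coordinatewise.

\begin{lemma}\label{lem:square}
There is an absolute constant $C_1$ with the following property. For every $1$-Lipschitz $g:\R^d\to\R^d$ and $0<\varepsilon<1$, the function
\[
G(w)=\int_\varepsilon^1\E\|\Delta g_s(w+B(s))\|^2\,ds
\]
satisfies $\int e^{G/C_1}\gamma\le e^d$.
\end{lemma}

\begin{proof}
We show that $\int G\rho\le C_1(d+{\rm KL}(\rho\|\gamma))$ for every $\rho$ as above. Since $G$ is bounded, the choice $\rho\propto e^{G/C_1}\gamma$ then gives the lemma.

Let $A_s$ be the Jacobian of $g_s$ and let $H_s=A_s^\top A_s$, so that $0\preceq H_s\preceq I$. For $v\in\R^d$ and $z\sim\gamma$, Gaussian integration by parts gives $\partial_vA_s(y)=s^{-1/2}\E[\partial_vg(y+\sqrt sz)z^\top]$. By Bessel's inequality,
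\begin{equation}\label{eq:bessel}
\|\partial_vA_s\|_F\le\|v\|/\sqrt s .
\end{equation}
Define the following functions of $s$:
\begin{gather*}
\Phi=\int\|A_s\|_F^2\rho_s,\qquad a=\int\sum_i\|\partial_iA_s\|_F^2\rho_s,\qquad b=\int\|\Delta g_s\|^2\rho_s,\\
\nu=\int\langle\Delta g_s,A_s\nabla\rho_s\rangle,\qquad\psi=\int\langle H_s,\nabla^2\rho_s\rangle .
\end{gather*}
Then $0\le\Phi\le d$, $a\le d/s$, $|\nu|\le\sqrt{bJ}$ and $\int G\rho=\int_\varepsilon^1b$.

\emph{Step 1: reduction to $\psi$.} The derivatives of $g_s$ are bounded and those of $\rho_s$ are integrable, so we may integrate by parts:
\begin{align*}
\tfrac12\int\|A_s\|_F^2\,\Delta\rho_s&=-\int\sum_{i,j}\langle\partial_jg_s,\partial_{ij}g_s\rangle\,\partial_i\rho_s=\nu+\psi,\\
\int\langle A_s,\Delta A_s\rangle\rho_s&=-b-\nu .
\end{align*}
By the heat equation, $\Phi'$ is the sum of the two left sides. Their difference is $a$, because $\frac12\Delta\|A_s\|_F^2=\langle A_s,\Delta A_s\rangle+\sum_i\|\partial_iA_s\|_F^2$. Thus
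\[
b=\psi-\Phi',\qquad a=b+2\nu+\psi\le2b+J+|\psi| .
\]
With $\Psi=\int_\varepsilon^1|\psi|<\infty$, this yields
\begin{equation}\label{eq:ab}
\int_\varepsilon^1b\le d+\Psi,\qquad\int_\varepsilon^2(a+J)\le4(\Psi+\mathcal I).
\end{equation}

\emph{Step 2: comparing two scales.} Apply It\^o's formula to $A_r(Y(r))$ as $r$ decreases from $2s$ to $s$. The time derivative cancels the Laplacian. The martingale part has second moment $\int_s^{2s}a$. By \eqref{eq:bessel}, the drift has norm at most $r^{-1/2}\|\nabla\ln\rho_r(Y(r))\|$. Hence
\begin{equation}\label{eq:ito}
\E\|A_s(Y(s))-A_{2s}(Y(2s))\|_F^2\le2\int_s^{2s}(a+J).
\end{equation}
Since $\rho_{2s}$ is $\rho_s$ convolved with $\mathcal N(0,sI)$,
\[
\psi(s)-\psi(2s)=\E\big\langle H_s(Y(s))-H_{2s}(Y(2s)),\ (\nabla^2\ln\rho_s+\nabla\ln\rho_s\nabla\ln\rho_s^\top)(Y(s))\big\rangle .
\]
The first matrix has operator norm at most $1$. Its Frobenius norm is at most twice that of the difference in \eqref{eq:ito}. Therefore
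\[
|\psi(s)|\le|\psi(2s)|+J(s)+\Big(8K(s)\int_s^{2s}(a+J)\Big)^{1/2}.
\]

\emph{Step 3: integration.} Since $|\psi|\le\sqrt{dK}+J$, we have $\int_1^2|\psi|\le2\mathcal I$. So $\int_\varepsilon^1|\psi(2s)|\,ds\le\Psi/2+\mathcal I$. Integrate the last display over $[\varepsilon,1]$ and apply Cauchy--Schwarz with weights $s$ and $1/s$. By \eqref{eq:I} and \eqref{eq:ab},
\[
\Psi\le\Psi/2+2\mathcal I+C\sqrt{\mathcal I(\Psi+\mathcal I)} .
\]
Thus $\Psi\le C\mathcal I$, and \eqref{eq:ab} completes the proof.
\end{proof}

\begin{lemma}\label{lem:path}
There is an absolute constant $C_0\ge6$ such that $\E_{\mathbb Q}\,e^{3S_m/C_0}\le e^d$ for every $m$ and every $1$-Lipschitz $g$.
\end{lemma}

\begin{proof}
The heat equation gives $g_{s_j}-g_{7s_j}=-\int_{s_j}^{4s_j}\Delta g_{2s-s_j}\,ds$. The integrand is $\Delta g_s$ smoothed with variance $s-s_j$. By Jensen's inequality,
\[
\E_{\mathbb P_w}\|Z_j\|^2\le3\int_{s_j}^{4s_j}\E\|\Delta g_s(w+B(s))\|^2ds .
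\]
So $\E_{\mathbb P_w}S_m\le3G(w)$, where $\varepsilon=s_m$.

For fixed $w$, $\sqrt{S_m}$ is a $2$-Lipschitz function of $(2^jB(s_j))_{j\le m}$. This Gaussian vector has covariance blocks $2^{-|i-j|}I$, so its covariance has norm at most $3$. By Gaussian concentration, $\sqrt{S_m}\le\sqrt{3G(w)}+\zeta$, where $\zeta\ge0$ and $\mathbb P_w(\zeta>r)\le e^{-r^2/24}$. Hence $S_m\le6G(w)+2\zeta^2$, and Lemma~\ref{lem:square} gives $\E_{\mathbb Q}e^{cS_m}\le2e^d\le e^{2d}$. Halving $c$ and applying Jensen's inequality proves the claim.
\end{proof}

\begin{lemma}\label{lem:sgd}
Suppose that, conditionally on the past, $\|\E\hat g_t-\nabla F(w_{t-1})\|^2\le d/(t+1)$ and $\E\|\hat g_t\|^2\le Cd$. Then \eqref{eq:sgd} satisfies $r_t:=\E\|w_t-w^*\|^2\le Cd/(\mu^2(t+1))$.
\end{lemma}

\begin{proof}
Let $\eta=2/(\mu(t+1))$. The projection is nonexpansive. Strong convexity and Young's inequality then give
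\[
r_t\le(1-\mu\eta)r_{t-1}+\frac{\eta d}{\mu(t+1)}+C\eta^2d\le\frac{t-1}{t+1}r_{t-1}+\frac{Cd}{\mu^2(t+1)^2}.
\]
Multiply by $t(t+1)$ and sum.
\end{proof}

\subsection{Proof of Theorem}

We analyze Design II conditionally on $w$ and $g$. Mode $0$ contributes $g_2(w)$ to $\E\hat g$, and at most $Cd$ to each second moment below.

\emph{1) Bias.} Consider mode $(\ell,k)$. Averaging $\epsilon_Iv/\ell$ over the signs and the uplink noise leaves $\chi_{\ell,k}(\mathbf Y^I)\mathbf 1\{I\in\mathcal B\}$. Given $I=i$, the path $\mathbf Y^i$ has law $\mathbb P_w$. The event $i\in\mathcal B$ is then independent of the paths and has probability $q_i$. So the mode contributes $2^{-\ell}\E_{\mathbb P_w}\chi_{\ell,k}$ to $\E\hat g$. Summing over $k$ gives
\[
2^{-\ell}\E_{\mathbb P_w}Z_\ell=g_{2s_\ell}(w)-g_{2s_{\ell-1}}(w).
\]
Thus $\E\hat g=g_{2s_m}(w)$. By \eqref{eq:smooth}, its squared distance from $g(w)$ is at most $2d4^{-m}\le d/(t+1)$.

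\emph{2) Second moment.} Averaging $\|v/\ell\|^2$ over the signs and the uplink noise gives $\sum_{i\in\mathcal B}\|\chi_{\ell,k}(\mathbf Y^i)\|^2+d/\ell^2$. For $i'\ne i$,
\[
\E\big[\mathbf 1\{I=i\}\|\chi_{\ell,k}(\mathbf Y^{i'})\|^2\big]\le\E\big[\mathbf 1\{i\text{ is marked}\}\|\chi_{\ell,k}(\mathbf Y^{i'})\|^2\big]=N_\ell^{-1}\E_{\mathbb Q}\|\chi_{\ell,k}\|^2 .
\]
Given $I$, the bin $\mathcal B$ depends only on the downlink noise, and it has at most $2^{kd}$ elements. Since $n/N_\ell=2^{-\ell}$, within this mode
\begin{equation}\label{eq:mode}
\E\big[\mathbf 1\{I\text{ exists}\}\|v/\ell\|^2\big]\le2^{-\ell}\Big(\E_{\mathbb P_w}\|\chi_{\ell,k}\|^2+2^{kd}\E_{\mathbb Q}\|\chi_{\ell,k}\|^2+\frac d{\ell^2}\Big).
\end{equation}
The contribution to $\E\|\hat g\|^2$ is at most $C4^{-\ell}/(p_{\ell,k}\pi_\ell^2)$ times \eqref{eq:mode}. That is at most $C2^{-k}$ times the expression in parentheses. We sum its three terms over all modes.

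For the first term, $\|Z_\ell\|^2=S_\ell-S_{\ell-1}$. So on every path,
\[
\sum_{\ell,k}2^{-k}\|\chi_{\ell,k}\|^2\le\int_0^\infty2^{-\lfloor s/(C_0d)\rfloor}ds=2C_0d .
\]
For the second term, put $\sigma=S_m/C_0$. On every path,
\[
\sum_{\ell,k}2^{kd}\|\chi_{\ell,k}\|^2\le C_0\sigma\,2^{d\lfloor\sigma/d\rfloor}\le C_0\big(d+e^{3\sigma-d}\big),
\]
as one checks separately for $\sigma<d$ and $\sigma\ge d$. Lemma~\ref{lem:path} now gives
\begin{equation}\label{eq:interf}
\sum_{\ell,k}2^{kd}\E_{\mathbb Q}\|\chi_{\ell,k}\|^2\le2C_0d .
\end{equation}
The third term sums to at most $Cd$. Hence $\E\|\hat g\|^2\le Cd$. After averaging over $f_t$, Lemma~\ref{lem:sgd} gives the error bound.

\emph{3) Downlink energy.} Signal points of mode $(\ell,k)$ have energy at most $64d(n2^{-kd})^{2/d}\le Cd\,4^{\ell-k-\ell/d}$. Therefore
\[
\E\|x_t\|^2\le d+Cd\sum_{\ell,k}p_{\ell,k}\pi_\ell4^{\ell-k-\ell/d}\le d+Cd\sum_{\ell=1}^m4^{-\ell/d}\le Cd\min\{d,m\}.
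\]

\emph{4) Uplink energy.} In mode $(\ell,k)$, the event that nothing is marked contributes at most $\ell^22^{kd}\E_{\mathbb Q}\|\chi_{\ell,k}\|^2$ to $\E\|u\|^2$. With \eqref{eq:mode}, \eqref{eq:interf} and $\|\chi_{\ell,k}\|^2\le3d$, this gives $\E\|u\|^2\le C\ell^2d$ in that mode. Since $\sum_{\ell,k}p_{\ell,k}\ell^2\le C$, we obtain $\E\|u_t\|^2\le Cd$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{Preliminaries}

Auxiliary notation in this appendix is independent of that in Appendix~\ref{app:up}.

\mypara{Normalization.} Rescale the losses so that $\mu+L=2$. We construct losses with $\|\nabla f(0)\|\le2$ and bound $\E\|w_T-w^*\|^2$ from below. Replacing $f(w)$ by $s^2f(w/s)$, with $s=\mu\sqrt d/2$, restores Assumption~\ref{as} and turns a lower bound $r$ into $\mathcal R\ge\mu^2r/4$.

The losses $\frac12\|w\|^2-\xi\langle v,w\rangle$, with a fixed unit vector $v$ and a Bernoulli variable $\xi$ of unknown mean, give the classical bound $c/T$. Put
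\[
m=\min\{d,\lfloor\tfrac14\log_2T\rfloor\}.
\]
If $m<24$, then $\Lambda(T)\le C$ and that bound suffices. So we assume $m\ge24$ and prove the lower bound $c_\kappa m/(T\PD)$.

\mypara{Reduction to integer messages.} We simulate Gaussian noise by dithered quantization, as in \cite{at}. Let $U$ be uniform on $[-\frac12,\frac12]$, and let $\zeta$ be twice the norm of an independent $\mathcal N(0,I_3)$ vector. For a real input $x$, let $X$ be the integer nearest to $x/\zeta+U$. Then $\zeta(X-U)-x$ has the law of $\zeta U$, which is $\mathcal N(0,1)$. Moreover,
\[
\E X^2\le x^2\,\E\zeta^{-2}+\tfrac14=(x^2+1)/4 .
\]
Add an independent copy of $(U,\zeta)$ to the seed for each channel use. The protocol can then be simulated by noiseless messages $X_t,V_t\in\mathbb Z^d$. Here $X_t$ is a function of $(\omega,V_1,\dots,V_{t-1})$, $V_t$ is a function of $(\omega,X_t,f_t)$, and
\begin{equation}\label{eq:budget}
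\sum_{t=1}^T\Big(1+\frac{\E\|X_t\|^2}d+\frac{\E\|V_t\|^2}{d\,2^d}\Big)\le2T\PD .
\end{equation}

\mypara{Two standard estimates.} A \emph{grid} is a translate of $\mathbb Z^n/\sqrt d$, where $n\le d$. By comparison of volumes, a ball of radius $R\ge1$ contains at most $(CR)^d$ grid points. Also, if $V\in\mathbb Z^d$ and $\E\|V\|^2\le d8^d$, the Gaussian maximum entropy bound gives
\begin{equation}\label{eq:ent}
H(V)\le\tfrac d2\ln\big(2\pi e(8^d+\tfrac1{12})\big)\le3d^2 .
\end{equation}

\mypara{A Gaussian field.} For $x\in\R^n$, define $\varphi_x\in L^2(\R^n)$ by $\varphi_x(z)=(2/\pi)^{n/4}e^{-\|z-x\|^2}$. Then $\langle\varphi_x,\varphi_{x'}\rangle=e^{-\|x-x'\|^2/2}$. The function $\varphi_x$ and its derivatives $\partial_1\varphi_x,\dots,\partial_n\varphi_x$ in $x$ are orthonormal. Let $E_x$ be their span.

A white noise $\Xi$ on a Hilbert space is a centered Gaussian process with $\E\,\Xi(e)\Xi(e')=\langle e,e'\rangle$. On $L^2(\R^d)$ it defines a smooth stationary field $h(x)=\Xi(\varphi_x)$, with $\nabla h(x)\sim\mathcal N(0,I_d)$. Its derivatives of order at most three along unit vectors have variance at most $15$.

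\subsection{Lemmas and proofs}

The first lemma shows that one uplink message is informative about $\nabla h$ at only a few points.

\begin{lemma}\label{lem:few}
Let $V$ be a discrete random variable with $H(V)\le3d^2$, and let $0<\eta\le1$. In any translate of $\{0,\dots,2^d-1\}^d/\sqrt d$, at most $\eta^{-3}(C\ln(2/\eta))^d$ points $x$ satisfy
\begin{equation}\label{eq:informative}
\E\|\E[\nabla h(x)\mid V]\|^2>\eta d .
\end{equation}
\end{lemma}

\begin{proof}
For $0<\varepsilon\le1$, call $x_1,\dots,x_N$ \emph{$\varepsilon$-resolvable} if there are projections $\Pi_i$ onto mutually orthogonal subspaces such that $\|e-\Pi_ie\|\le\varepsilon\|e\|$ for all $e\in E_{x_i}$. The \emph{overlap} of two subspaces is the supremum of inner products of unit vectors in them. By Gram--Schmidt, the points are $\varepsilon$-resolvable if each $E_{x_i}$ has overlap at most $\varepsilon$ with $\sum_{j<i}E_{x_j}$. We show that every large set contains many resolvable points, while the informative set does not.

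\emph{Step 1: distance from a subspace.} Suppose that $x$ is at distance $r$ from an affine subspace $\mathcal U$. Choose coordinates so that the first coordinate is $0$ on $\mathcal U$ and $r$ at $x$. Then $E_x\subset E_r\otimes L^2(\R^{n-1})$, and $E_{x'}\subset E_0\otimes L^2(\R^{n-1})$ for all $x'\in\mathcal U$. The $2\times2$ matrix of inner products between the bases of $E_0$ and $E_r$ has Frobenius norm $\sqrt{2+r^4}\,e^{-r^2/2}$. So the overlap of $E_x$ with $\sum_{x'\in\mathcal U}E_{x'}$ is at most $2e^{-r^2/4}$.

\emph{Step 2: separated points.} Take $N$ points at mutual distance at least $\rho=2\sqrt{\ln(4N/\varepsilon)}$. Their spaces have pairwise overlaps at most $\varepsilon/(2N)$. Hence $\|\sum e_j\|^2\ge\frac12\sum\|e_j\|^2$ for $e_j\in E_{x_j}$. Each space therefore has overlap at most $\sqrt{2N}\,\varepsilon/(2N)\le\varepsilon$ with the sum of the others. It follows that a set without $N$ $\varepsilon$-resolvable points is covered by $N$ balls of radius $\rho$.

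\emph{Step 3: finding $d^{3/4}$ points.} Let $\varepsilon\ge1/d$, $N_0=\lceil d^{3/4}\rceil$ and $R=2\sqrt{\ln(2/\varepsilon)}$. Suppose that a subset $A$ of a grid has no $N_0$ $\varepsilon$-resolvable points. Greedily choose points of $A$ at distance at least $R$ from the affine hull of their predecessors. By Step 1 this stops before $N_0$ points. So $A$ lies within $R$ of an affine subspace $\mathcal U$ of dimension less than $N_0$.

By Step 2, $A$ is also covered by $N_0$ balls of radius $\rho\le C\sqrt{\ln d}$. The projection of each onto $\mathcal U$ is covered by $(3\rho)^{N_0}$ unit balls. Thus $A$ is covered by $N_0(3\rho)^{N_0}\le C^d$ balls of radius $R+1$. Consequently there is an integer $2\le G\le(CR)^d$ such that any $G$ grid points include $N_0$ that are $\varepsilon$-resolvable.

\emph{Step 4: finding $d^{3/2}$ points.} Let $A$ lie in the box of the statement, with $|A|>d2^dG^2$. View its points as strings of length $d$. Call a prefix \emph{heavy} if it has at least $G$ completions in $A$. Each point has a shortest prefix that is not heavy, consisting of a heavy prefix and one more symbol. Hence there are more than $dG$ heavy prefixes, and at least $G$ of them have a common length $n$, where $1\le n<d$.

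Apply Step 3 to these prefixes, obtaining $N_0$ of them with projections $\Pi_i$. Apply it again to the completions of each chosen prefix, obtaining projections $\Pi'_{ij}$. The projections $\Pi_i\otimes\Pi'_{ij}$ have orthogonal ranges, and $E_{(x,x')}\subset E_x\otimes E_{x'}$. So $A$ contains $N_0^2$ points that are $2\varepsilon$-resolvable.

\emph{Step 5: the information bound.} Define $\bar\Xi\in L^2(\R^d)$ by $\langle\bar\Xi,e\rangle=\E[\Xi(e)\mid V]$. A standard Gaussian conditioned on an event of probability $p$ has mean at most $\sqrt{2\ln(1/p)}$. Hence $\E\|\bar\Xi\|^2\le2H(V)\le6d^2$.

Let $A$ be the set of points satisfying \eqref{eq:informative}, and take $\varepsilon=\sqrt\eta/4$. Suppose that $N$ points of $A$ are $2\varepsilon$-resolvable. Splitting each $\partial_k\varphi_{x_i}$ into its projection under $\Pi_i$ and a remainder gives
\[
N\eta d<\sum_{i=1}^N\big(2\,\E\|\Pi_i\bar\Xi\|^2+2d(2\varepsilon)^2\big)\le12d^2+N\eta d/2 .
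\]
Thus $N<24d/\eta$. If $\eta\ge24/\sqrt d$, then $\varepsilon\ge1/d$ and $N_0^2\ge24d/\eta$, so Step 4 gives $|A|\le d2^dG^2$. Otherwise $N=\lceil24d/\eta\rceil\le C\eta^{-3}$, and Step 2 gives $|A|\le N(C\rho)^d$. Both bounds have the required form.
\end{proof}

We now build the losses. Let $\Xi=(\Xi_1,\dots,\Xi_m)$ be a white noise on $L^2(\R^d)^m$, with associated independent fields $h_1,\dots,h_m$. From here on, set
\[
h(w)=\frac1{\sqrt{md}}\sum_{\ell=1}^m4^{-\ell}h_\ell(2^\ell w),\qquad\mathcal A=\frac{\{0,\dots,2^m-1\}^d}{2^m\sqrt d}.
\]
The set $\mathcal A$ has diameter at most $1$. For a constant $M$, call $a\in\mathcal A$ \emph{regular} if $\|\nabla h(a)\|\le M$ and, for all $b\in\mathcal A$,
\[
|h(b)-h(a)-\langle\nabla h(a),b-a\rangle|\le M\|b-a\|^2,\qquad\|\nabla h(b)-\nabla h(a)\|\le M\|b-a\| .
\]

\begin{lemma}\label{lem:reg}
For $M\ge C$, each $a\in\mathcal A$ is regular with probability at least $1-e^{-cM^2d}$. Moreover, there is a function $\tilde h:\R^d\to\R$, measurable and odd in $\Xi$, such that $\nabla\tilde h$ is $9M$-Lipschitz, is bounded by $10M$ on $\mathcal A$, and equals $\nabla h$ at all regular points.
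\end{lemma}

\begin{proof}
Fix a $\frac14$-net of the unit sphere with at most $9^d$ points. Let $H_j$ be the Hessian at $a$ of the first $j$ terms of $h$. For a unit vector $v$, the Gaussian variables $v^\top H_jv$ and $\langle v,\nabla h(a)\rangle$ have variance at most $3/d$. So $\|\nabla h(a)\|\le M$ and $\max_j\|H_j\|_{\rm op}\le M/2$, except with probability $Cm9^de^{-cM^2d}$.

Let $b=a+ru\in\mathcal A$, with $\|u\|=1$ and $0<r\le1$. Let $j$ be the largest integer in $[0,m]$ with $2^jr\le1$. For $0\le x\le r$, the centered Gaussian variable
\[
\langle v,\nabla h(a+xu)-\nabla h(a)-xH_ju\rangle
\]
has variance at most
\[
\frac C{md}\Big(\sum_{\ell\le j}4^\ell r^4+\sum_{j<\ell\le m}4^{-\ell}\Big)\le\frac{Cr^2}{md}.
\]
Here we used Taylor's formula for the levels $\ell\le j$. Taking $v=u$ and integrating in $x$ shows that $h(b)-h(a)-r\langle\nabla h(a),u\rangle-\frac12r^2u^\top H_ju$ has variance at most $Cr^4/(md)$. Take a union bound over $b$ and the net. Except with probability $C2^{md}9^de^{-cM^2md}$, the gradient and value remainders at every $b$ are at most $Mr/2$ and $Mr^2/2$, respectively. Since $m\le d$, the first claim follows.

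For the second claim we use smooth convex interpolation \cite{thg}. Let $z_a$ and $p_a$ be the value and gradient of $h+2M\|\cdot\|^2$ at $a$. For regular $a$ and $b$,
\[
z_b-z_a-\langle p_a,b-a\rangle\ge M\|b-a\|^2\ge\|p_b-p_a\|^2/(26M).
\]
Consider the strongly convex function
\[
p\mapsto\max_{a\text{ regular}}\big\{\langle a,p\rangle-z_a+\|p-p_a\|^2/(26M)\big\}.
\]
At $p=p_a$ the maximum is attained by the term $a$. Its convex conjugate is therefore $13M$-smooth and has gradient $p_a$ at each regular $a$. Subtract $2M\|\cdot\|^2$ from this conjugate, or use the zero function if no point is regular. The result has all the stated properties except oddness. Regularity is invariant under $\Xi\mapsto-\Xi$, so taking the odd part in $\Xi$ preserves them.
\end{proof}

\mypara{The hard populations.} Let $0<\tau\le4^{-m}/2$. For $a\in\mathcal A$ and $\theta\in[-\tau,\tau]^d$, define $\sigma\in L^2(\R^d)^m$ by $\sigma_\ell=2^\ell\sum_i\theta_i\,\partial_i\varphi_{x}|_{x=2^\ell a}$. Then
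\begin{equation}\label{eq:shift}
\|\sigma\|\le2^{m+1}\|\theta\|\le2^{-m}\sqrt d .
\end{equation}
Let $\Xi=\Xi^0+\sigma$, where $\Xi^0$ is a white noise. This gives $\nabla h_\ell(2^\ell a)$ the mean $2^\ell\theta$. Independently, let $\xi\in\{0,1/\sqrt d\}^d$ have independent coordinates and mean $a$. The population $\mathcal P_{a,\theta}$ is the law of
\[
f(w)=\tfrac12\|w\|^2-\langle\xi,w\rangle+\delta\,\tilde h(w),\qquad\delta=\frac{\min\{1-\mu,1/100\}}{9M}.
\]
Each such loss is $\mu$-strongly convex and $L$-smooth, with $\|\nabla f(0)\|\le2$. It is a function of $(\xi,\Xi)$ alone. By the Cameron--Martin formula, the likelihood ratio of a white noise shifted by $\sigma$ has second moment $e^{\|\sigma\|^2}$ under the unshifted law.

\begin{lemma}\label{lem:min}
Fix $M$ to be a sufficiently large absolute constant, and let $\lambda=\delta\sqrt{m/d}$. The minimizer for $\mathcal P_{a,\theta}$ satisfies $\|w^*-a+\lambda\theta\|\le\lambda\|\theta\|/10$.
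\end{lemma}

\begin{proof}
Write $\E_\theta$ for expectation under $\mathcal P_{a,\theta}$. By construction, $\E_\theta\nabla h(a)=\sqrt{m/d}\,\theta$. Let $D=\nabla\tilde h(a)-\nabla h(a)$. It is odd in $\Xi$, so $\E_0D=0$. It vanishes when $a$ is regular, and $\|D\|\le10M+\|\nabla h(a)\|$. Lemma~\ref{lem:reg}, \eqref{eq:shift} and two applications of Cauchy--Schwarz give, for $0\le s\le1$,
\[
\E_{s\theta}\|D\|^2\le e^{d/2}(\E_0\|D\|^4)^{1/2}\le CM^2e^{d/2-cM^2d}.
\]
Since $\frac d{ds}\E_{s\theta}D=\E_{s\theta}[D\,\Xi^0(\sigma)]$ and $m\le d$, for large $M$ we obtain
\[
\|\E_\theta D\|\le2^{m+1}\|\theta\|\sup_s(\E_{s\theta}\|D\|^2)^{1/2}\le\frac{\|\theta\|}{100\sqrt d}.
\]
Thus the map $\Gamma=\delta\,\E_\theta\nabla\tilde h$ is $\frac1{100}$-Lipschitz and satisfies $\|\Gamma(a)-\lambda\theta\|\le\lambda\|\theta\|/100$. The minimizer solves $w^*-a=-\Gamma(w^*)$. This gives first $\|w^*-a\|\le\frac{101}{99}\lambda\|\theta\|$, and then the claim.
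\end{proof}

Let $a$ be uniform on $\mathcal A$. Independently, let the coordinates of $\theta$ be independent with density $\tau^{-1}\cos^2(\pi s/(2\tau))$ on $[-\tau,\tau]$. Let $\mathcal J(\theta)$ be the trace of the Fisher information about $\theta$ in the observation
\[
\mathsf O=(a,\omega,\xi_1,V_1,\dots,\xi_T,V_T).
\]

\begin{lemma}\label{lem:fisher}
There is an absolute constant $C_2\ge4$ such that $\E\mathcal J(\theta)\le C_2\,dT\PD$ for every $\tau\le4^{-m}/2$.
\end{lemma}

\begin{proof}
The score of $\mathsf O$ is a sum of martingale differences, one for each round. Fix a round $t$ and let $y_t=(X_t,\xi_t)$. The score of the client's noise $\Xi$ is $s=\sum_\ell2^\ell\nabla h^0_\ell(2^\ell a)$, where $h^0_\ell$ are the fields of $\Xi^0$. So the round contributes
\[
\mathcal J_t=\E\|\E[s\mid V_t,y_t,\omega,a,\theta]\|^2 .
\]

\emph{Step 1: separating the shift.} Write $\Xi^0=2^{-m}\Xi'+\sqrt{1-4^{-m}}\,\Xi''$ with independent white noises, and let $W=\sigma+2^{-m}\Xi'$. Then $\Xi=W+\sqrt{1-4^{-m}}\,\Xi''$, and $\Xi''$ is independent of $(y_t,\omega,a,\theta,W)$.

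Fix $(\omega,W)$. For each possible value $y=(X,\xi)$ of $y_t$, the reply is a function $V_y$ of $\Xi''$ alone. Let $\E''$ denote expectation over $\Xi''$, and define
\[
\eta_\ell(y,a)=\frac1d\E''\|\E''[\nabla h''_\ell(2^\ell a)\mid V_y]\|^2\le1,\qquad
\mathsf c(y)=1+\frac{\|X\|^2}d+\frac{\E''\|V_y\|^2}{d\,2^d}.
\]
The part of $s$ due to $\Xi'$ has second moment at most $2d$. Conditioning also on $W$, and using Jensen's and Minkowski's inequalities, we get
\begin{equation}\label{eq:Jt}
\mathcal J_t\le4d+2d\,\E\,\Sigma(y_t,a)^2,\qquad\Sigma(y,a):=\sum_{\ell=1}^m2^\ell\sqrt{\eta_\ell(y,a)}\le2^{m+1}.
\end{equation}

\emph{Step 2: exceptional locations.} Let $i_0$ be a large absolute constant. Call $a$ \emph{exceptional} for $(\omega,W)$ if
\[
\mathsf c(y)\le4^j\quad\text{and}\quad\eta_{j+i}(y,a)>16^{-i}
\]
for some $y$ and some integers $j\ge0$ and $i\ge i_0$ with $j+i\le m$.

At most $(C2^j)^d$ values of $y$ have $\mathsf c(y)\le4^j$. Each of them has $H(V_y)\le3d^2$ by \eqref{eq:ent}, since $j\le d$. The set $2^\ell\mathcal A$ is a disjoint union of translates of $\{0,\dots,2^\ell-1\}^d/\sqrt d$. Apply Lemma~\ref{lem:few} to each translate, with $\ell=j+i$. The fraction of exceptional $a$ is at most
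\[
\sum_{j=0}^m\sum_{i\ge i_0}(C2^j)^d\,16^{3i}(Ci)^d\,2^{-(j+i)d}\le(m+1)\sum_{i\ge i_0}(Ci2^{-i/2})^d\le e^{-4d}.
\]
Here we used $24\le m\le d$ and chose $i_0$ large.

This holds for every $(\omega,W)$. If $W$ were replaced by $2^{-m}\Xi'$, then $a$ would be independent of $(\omega,W)$, and so exceptional with probability at most $e^{-4d}$. By \eqref{eq:shift}, the likelihood ratio of the true law to this one has second moment at most $e^d$. By Cauchy--Schwarz, the true probability is at most $e^{-3d/2}\le4^{-m}$.

\emph{Step 3: information per unit energy.} Suppose that $a$ is not exceptional, and take any $y$. If $\mathsf c(y)>4^m$, then $\Sigma(y,a)^2\le4\mathsf c(y)$. Otherwise let $j\ge0$ be minimal with $\mathsf c(y)\le4^j$. Then
\[
\Sigma(y,a)\le2^{j+i_0}+\sum_{i\ge i_0}2^{j+i}4^{-i}\le C\sqrt{\mathsf c(y)} .
\]
This covers every message, however the server selects it. By Step 2, exceptional locations add at most $4$ to $\E\,\Sigma^2$. So \eqref{eq:Jt} gives $\mathcal J_t\le Cd\,\E\,\mathsf c(y_t)$. Summing over $t$ and using \eqref{eq:budget} proves the lemma.
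\end{proof}

\subsection{Proof of Theorem}

Choose $\tau^2=1/(C_2T\PD)$. Since $T\ge16^m$, $\PD\ge1$ and $C_2\ge4$, we have $\tau\le4^{-m}/2$.

The estimator $\hat\theta=(a-w_T)/\lambda$ is a function of $\mathsf O$. This observation is a statistic of a Gaussian shift family and of independent randomness, so the van Trees inequality \cite{gill} applies. The prior has Fisher information $\pi^2/\tau^2$ per coordinate. With Lemma~\ref{lem:fisher}, the inequality reads
\[
\E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\E\mathcal J(\theta)+d\pi^2/\tau^2}\ge\frac{d\tau^2}{1+\pi^2}\ge(0.3)^2d\tau^2 .
\]
Lemma~\ref{lem:min} and $\|\theta\|\le\tau\sqrt d$ now give
\[
\big(\E\|w_T-w^*\|^2\big)^{1/2}\ge\lambda(0.3-0.1)\tau\sqrt d .
\]
Hence $\E\|w_T-w^*\|^2\ge\delta^2m/(25C_2T\PD)$ on average over $(a,\theta)$, and so for at least one population $\mathcal P_{a,\theta}$. Since $\delta$ depends only on $\kappa$ and $m\ge c\Lambda(T)$, combining this with the bound $c/T$ proves the theorem. \hfill$\square$

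\end{document}
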